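# When Can the Tree of a $\mathbb T$-Stochastic Graph Be Recovered?

Claude

*Autonomous unpublished manuscript*

**Summary:** In the $\mathbb T$-Stochastic Graph of Fang and Rohe, the expected number of links between two of $n$ nodes decays exponentially with their distance in a latent tree. The tree is arbitrary, but their recovery guarantee requires a fixed, known number of blocks. We attach an explicit number $I_e$ to each internal edge and show that these numbers govern exact recovery, tree by tree. We assume positive internal weights and polynomially bounded degree parameters. If the tree has at least two internal edges and $\min_e I_e\ge C\log^2 n$, an exhaustive search recovers it from a Poisson or Bernoulli network. If some $I_e$ is below a small constant, no estimator that avoids false splits can reliably recover it from a Poisson network. For Poisson networks, a polynomial-time algorithm succeeds under the stronger condition $\min_e\beta_eI_e\ge C\log^9 n$, where $\beta_e$ measures the balance of the edge. With high probability, neither procedure reports a false split, however weak the signal.

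## 1 Introduction

Fang and Rohe (2023) argue that hierarchies in large social networks are not ultrametric. They propose the $\mathbb T$-Stochastic Graph, in which the hierarchy can be any weighted tree. It contains the assortative versions of the models in Clauset et al. (2008), Lei et al. (2020) and Li et al. (2022).

Their consistency theorem covers a small part of this model class. It holds the tree of blocks fixed, gives the number of blocks to the algorithm, and takes the average degree to be at least of order $\log^{11.1}n$. A general tree can have order $n$ blocks, most of them too small to detect. Its branches can also carry very different numbers of links. This paper asks which trees can be recovered, and what can be said when only part of the tree can be.

Previous answers need more structure.

- Li et al. (2022) and Lei et al. (2020) analyze recursive bi-partitioning of binary ultrametric hierarchies.
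- For a fixed number of blocks without degree correction, Abbe and Sandon (2015) find the exact recovery threshold. Dreveton et al. (2023) find it for each level of an ultrametric hierarchy. Their constants are sharp, and ours are not.
- In a flat partition with two link probabilities, Zurek and Chen (2023) recover all large clusters in the presence of arbitrary small ones.
- In phylogenetics, Daskalakis et al. (2011) return a tree in which unresolvable edges are contracted. We seek the same type of output from a single network.

Our answer is a local quantity, the *information* $I_e$ of an edge (Section 2). It measures how visible it would be to move the lightest neighboring branch to the other end of $e$. If all of these moves are sufficiently visible, the entire tree can be recovered. There is no condition on its depth, branching, number of blocks or ultrametricity.

Under the assumptions in Section 2, this paper

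1. proves that a small $I_e$ prevents recovery of the edge $e$ from a Poisson network, in every tree (Theorem 2.1),
2. gives a test for splits that is valid simultaneously over all bipartitions of the nodes (Theorem 4.1),
3. matches the lower bound for recovering the whole tree within a factor $O(\log^2n)$, for every tree with at least two internal edges (Theorem 4.3), and
4. gives a polynomial-time algorithm for Poisson networks that loses only the balance factor $\beta_e$ and further logarithms (Theorem 4.4).

For planted partitions, $I_e$ and $\beta_eI_e$ reduce to the Hellinger and Kesten–Stigum signal-to-noise ratios (Section 5). All proofs are in the appendices.

## 2 $\mathbb T$-Stochastic Graphs and the information in an edge

Let $\mathbb T$ be a tree with leaves $1,\dots,n$, in which every internal node has degree at least three. An edge is **external** if it touches a leaf and **internal** otherwise. Internal edges have weights $w_e>0$. External weights can be any real numbers. Let $d(\cdot,\cdot)$ be the sum of the weights along a path. We say "edge" for the tree and "link" for the network.

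**Definition 1** (Fang and Rohe, 2023). A symmetric matrix $A$ with zero diagonal is a **$\mathbb T$-Stochastic Graph** if the $A_{ij}$, $i<j$, are independent with means $\lambda_{ij}=\exp(-d(i,j))$. In this paper, the entries are either all Poisson or all Bernoulli.

If the external edge at leaf $i$ has weight $w$, then $\theta_i=e^{-w}$ is the degree parameter of $i$.

**Assumption 1.** There is a fixed constant $K_0$ with $\theta_i\le n^{K_0}$ for all $i$.

Throughout, $C$ denotes a constant that depends only on $K_0$ and may change between appearances. We write "poly" for $n^C$ and take $n$ larger than a constant. For a symmetric nonnegative matrix $B$, write
$$B(X,Y)=\sum_{i\in X,\,j\in Y}B_{ij},\qquad \mathcal E_B(f)=f^TL_Bf=\sum_{i<j}B_{ij}(f_i-f_j)^2 .$$
For $B=\Lambda=(\lambda_{ij})$ we drop the subscript, and we put $\mathrm{cut}(X)=\Lambda(X,X^c)$.

Deleting an edge $e=(u,v)$ divides the leaves into $S=S_e$, on the side of $u$, and $S^c$. This bipartition is the **split** of $e$. The splits determine the topology of $\mathbb T$. The **traffic** of $e$ is $c_e=\mathrm{cut}(S_e)$. For an external edge, this is the expected degree of its leaf.

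For an internal edge $e$, let $\alpha_i=e^{-d(i,u)}$ for $i\in S$ and $\alpha_j=e^{-d(j,v)}$ for $j\in S^c$. Put $a=\alpha(S)$, $b=\alpha(S^c)$ and $t=e^{-w_e}$. Then
$$\lambda_{ij}=t\,\alpha_i\alpha_j\ \text{ across the split},\qquad \lambda_{ij}\ge\alpha_i\alpha_j\ \text{ within either side}.\tag{1}$$

**Definition 2.** Let $\Delta_e$ be the smallest traffic among the other edges that share an endpoint with the internal edge $e$. The **balance**, **separation** and **information** of $e$ are
$$\beta_e=\frac{a}{a+tb}\cdot\frac{b}{b+ta},\qquad s_e=\beta_e(1-t)^2,\qquad I_e=\Delta_e\,s_e .$$

### 2.1 An edge with little information cannot be recovered

**Theorem 2.1.** *For every weighted tree $\mathbb T$ and every internal edge $e$, there is a weighted tree $\mathbb T'$ on the same leaves such that*

1. *the split of $e$ is not a split of $\mathbb T'$, and*
2. *the two Poisson networks have total variation distance at most $\sqrt{5I_e}$.*

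*If $\mathbb T$ satisfies Assumption 1, then $\mathbb T'$ satisfies it with $K_0+1$.*

Suppose that an estimator reports a false split with probability at most $\varepsilon$ under $\mathbb T'$. Then, under $\mathbb T$, it finds the split of $e$ with probability at most $\varepsilon+\sqrt{5I_e}$. The proof is in Appendix B.

**Remark 2.1.** A node of degree four can always be resolved by an undetectably short edge. Closeness to a *finer* tree therefore says nothing. Theorem 2.1 is informative because $\mathbb T'$ lacks a split of $\mathbb T$.

## 3 Every $\mathbb T$-Stochastic Graph is a tree of resistors

> This section replaces $d$ by a second additive distance on the same tree. The new distance is a function of the Laplacian, which a sparse network estimates well.

Regard $\lambda_{ij}$ as an electrical conductance. Let $\Gamma=L^+$ be the pseudoinverse of the Laplacian. The effective resistance between $i$ and $j$ is $R_{ij}=\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}$.

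**Theorem 3.1.** *For all $x,y$ whose entries sum to zero,*
$$x^T\Gamma y=\sum_e r_e\,x(S_e)\,y(S_e),\qquad r_e=\gamma_e/c_e .$$
*Here $\gamma_e=\beta_e(1-e^{-2w_e})$ for internal edges, and $\gamma_e\in(0,1)$ for external edges. In particular, $R$ is the additive distance on $\mathbb T$ with edge lengths $r_e$.*

The correspondence behind this theorem is due to Sturmfels et al. (2020), in the language of Brownian motion tree models. We need the explicit lengths, so Appendix A gives a short direct proof.

We apply Theorem 3.1 to parts of the tree as well as to the whole.

**Definition 3.** Let $H$ be a connected set of internal nodes. The **merged network** $A_H$ has one node for each component of $\mathbb T-H$, and its entries count the links between components. Let $\mathbb T_H$ be the tree formed by the edges that touch $H$. Let $\Delta_H$ be their smallest traffic.

The entries of $A_H$ are independent. Their means have the form in Definition 1 for the tree $\mathbb T_H$. A component $Q$ attached at $u\in H$ has degree parameter $\sum_{i\in Q}e^{-d(i,u)}\le n^{K_0+1}$. Every edge keeps its traffic, and every edge inside $H$ keeps its values of $a$, $b$ and $t$.

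## 4 Estimating $\mathbb T$ without estimating blocks

### 4.1 `refine`: propose, certify, merge

The algorithm begins with a star and inserts splits. Once a branch is known, it is merged into one node. This can raise the smallest traffic and bring weaker edges into view.

**Algorithm 1: `refine` (meta-algorithm).**

*Input:* $A$. *Output:* a tree $\widehat{\mathbb T}$.

Let $\widehat{\mathbb T}$ be the star. Repeat the following for $J=\lceil C\log n\rceil$ rounds, at each internal node of $\widehat{\mathbb T}$.

1. Merge each branch at that node into a single node.
2. Generate candidate bipartitions of the merged nodes.
3. Insert every candidate that `certify` accepts. Stop if the accepted candidates are incompatible.

In the **exhaustive version**, every bipartition is a candidate, and `certify` uses $A$.

The **polynomial version** is for Poisson networks. It assigns the links at random to $2J+1$ independent networks. One has mean $\Lambda/2$ and is used by `certify`. The others have mean $\Lambda/(4J)$. In each round, two unused ones are given to `propose`, which generates the candidates.

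### 4.2 `certify`: one test for all bipartitions

Let $B$ be a network, and let $S$ and $S^c$ each contain at least two nodes. For $f\in\mathbb R^S$, define
$$\mathrm{in}_B(f)=\sum_{\{i,j\}\subset S}B_{ij}(f_i-f_j)^2,\qquad \mathrm{out}_B(f)=\min_{x\in\mathbb R}\sum_{i\in S}B(i,S^c)(f_i-x)^2,$$
$$\vartheta_B(S)=\inf_{f:\ \mathrm{out}_B(f)>0}\arctan\sqrt{\mathrm{in}_B(f)/\mathrm{out}_B(f)} .$$
The empty infimum is $\pi/2$. Computing this angle is a generalized eigenvalue problem.

**Algorithm 2: `certify`.** Let $\widehat\Delta$ be the minimum cut of $B$. Accept $S$ if $\widehat\Delta>0$ and
$$\vartheta_B(S)+\vartheta_B(S^c)\ \ge\ \frac\pi2+\frac{K\log n}{\sqrt{\widehat\Delta}},$$
where $K$ is a sufficiently large constant.

The excess over $\pi/2$ plays the role of Buneman's (1971) index of a split.

**Theorem 4.1.** *Let $A$ be Poisson or Bernoulli, under Assumption 1. With probability at least $1-n^{-2}$, the following hold simultaneously for all merged networks $A_H$.*

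*(a) Every bipartition accepted by `certify` is a split of $\mathbb T$.*

*(b) The split of every edge $e$ inside $H$ with $\Delta_Hs_e\ge C\log^2n$ is accepted.*

The proof is in Appendix C. Part (a) allows candidates that were computed from $A$ itself, by any method.

### 4.3 `propose`: finding splits in polynomial time

The subroutine `propose` takes two independent networks and has three steps.

1. From the first network, fit a semidefinite relaxation of the set of tree metrics to the observed resistances.
2. Use the fit to find well-connected weightings of the nodes. For each sufficiently strong edge, one weighting puts half of its mass on either side.
3. On the second network, solve a bisection program for each weighting and threshold the resulting voltages.

Fang and Rohe observe that splitting eigenvectors often have many entries near zero. With the right weighting from step 2, the voltages in step 3 have a gap between the two sides. Appendix D gives the full algorithm and the proof of the next theorem.

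**Theorem 4.2.** *Let $A'$ and $A''$ be independent Poisson networks from the same, possibly merged, model. Suppose that Assumption 1 holds before merging and that all traffics are at least $\Delta$. Then `propose` runs in polynomial time. With probability at least $1-n^{-5}$, its output contains the split of every internal edge with $\Delta\gamma_e^2\ge C\log^8n$.*

### 4.4 Recovery guarantees for `refine`

Let $\Delta_{\min}$ be the smallest traffic in $\mathbb T$. The next two theorems are proved in Appendix E.

**Theorem 4.3.** *Let $A$ be a Poisson or Bernoulli $\mathbb T$-Stochastic Graph, under Assumption 1. With probability at least $1-1/n$, the exhaustive version of `refine` satisfies the following.*

*(a) Every split of $\widehat{\mathbb T}$ is a split of $\mathbb T$.*

*(b) $\widehat{\mathbb T}$ has the split of every internal edge with $\Delta_{\min}s_e\ge C\log^2n$.*

*(c) If $\mathbb T$ has at least two internal edges and $\min_eI_e\ge C\log^2n$, then $\widehat{\mathbb T}$ has the topology of $\mathbb T$.*

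**Theorem 4.4.** *Let $A$ be a Poisson $\mathbb T$-Stochastic Graph, under Assumption 1. The polynomial version of `refine` runs in polynomial time. With probability at least $1-1/n$, it satisfies the following.*

*(a) Every split of $\widehat{\mathbb T}$ is a split of $\mathbb T$.*

*(b) $\widehat{\mathbb T}$ has the split of every internal edge with $\Delta_{\min}\beta_es_e\ge C\log^9n$.*

*(c) If $\mathbb T$ has at least two internal edges and $\min_e\beta_eI_e\ge C\log^9n$, then $\widehat{\mathbb T}$ has the topology of $\mathbb T$.*

**Remark 4.1.** Stars are covered by (a), and trees with one internal edge by (b). Apart from $A$, the algorithms use only the constant $K_0$.

**Remark 4.2.** If every $\beta_e$ is at least an inverse power of $\log n$, then Theorem 4.4(c) matches Theorem 2.1 up to logarithmic factors.

## 5 Examples

**Example 5.1 (A fixed tree of blocks).** Suppose that the blocks have linear size and that all $\theta_i$ have the same order. Then $\beta_e$ and $s_e$ are bounded below. Expected degree of order $\log^2n$ suffices for exact recovery. For Poisson links, order $\log^9n$ suffices in polynomial time. The number of blocks is not an input.

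**Example 5.2 (Planted partition).** Take $k\ge3$ blocks of size $N\ge2$. Let the rate be $p$ within blocks and $q<p$ between them, with $nq\ge p$. Then $t^2=q/p$, $\beta_e\asymp p/(p+(k-1)q)$ and $\Delta_e\asymp N(p+(k-1)q)$. Hence
$$I_e\asymp N(\sqrt p-\sqrt q)^2,\qquad \beta_eI_e\asymp\frac{N(p-q)^2}{p+(k-1)q}.$$
The first expression governs exact recovery in Abbe and Sandon (2015). The second is the Kesten–Stigum ratio.

**Example 5.3 (One dense block).** Let one block of size $N\le n/2$ have rate $2q$, and let all other pairs have rate $q$. Then $\beta_e\asymp N/n$ and $\Delta_{\min}\asymp nq$. Theorem 4.3(b) requires $Nq\ge C\log^2n$, while Theorem 4.4(b) requires $N^2q/n\ge C\log^9n$. In the Bernoulli version, Schramm and Wein (2022) give low-degree evidence that efficient recovery fails when $N^2q/n$ is small. The factor $\beta_e$ should therefore not be expected to disappear in general.

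**Example 5.4 (A complete binary tree).** Fang and Rohe simulate this tree, which has $n/2$ blocks of size two. They observe that finer levels emerge as the degree grows. Fix a common internal weight $w<\frac12\log2$, suppress the root, and let $\bar d$ be the expected degree. Summing geometric series gives $\Delta_{\min}\asymp\bar d$, and $\beta_e\asymp(2e^{-2w})^{-j}$ at depth $j$. With constants depending on $w$, `refine` recovers the top $j$ levels exactly when $\bar d\gtrsim(2e^{-2w})^{j}\log^2n$. For Poisson links, it does so in polynomial time when $\bar d\gtrsim(2e^{-2w})^{2j}\log^9n$.

## 6 Discussion

A latent hierarchy can be recovered without first recovering its blocks. For Poisson networks whose tree has at least two internal edges, the difficulty is set, up to $\log^2n$, by the least visible move of one branch across one edge.

Several questions remain. The logarithmic gaps are open. The polynomial-time guarantee relies on Poisson thinning, and we do not prove it for Bernoulli links. We do not claim that the factor $\beta_e$ is computationally necessary for every tree. Finally, the relaxation in `propose` is too large for practical use. In contrast, `certify` needs only a minimum cut and two eigenvalues, and it can be applied to the output of any heuristic.

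## Appendix A. Resistances, cuts and concentration

For a vector of weights $\nu$, write $\nu(f)=\sum_i\nu_if_i$. For every edge $e$, internal or external, there are probability vectors $\mu^+$ on $S_e$ and $\mu^-$ on $S_e^c$ such that
$$\lambda_{ij}=c_e\,\mu^+_i\mu^-_j\qquad(i\in S_e,\ j\notin S_e).\tag{2}$$

### A.1 Proof of Theorem 3.1

Extend $f\in\mathbb R^n$ to the internal nodes by $f(u)=\sum_ie^{-d(i,u)}f_i\big/\sum_ie^{-d(i,u)}$. For an internal edge $e=(u,v)$,
$$f(u)=\frac{a\,\mu^+(f)+tb\,\mu^-(f)}{a+tb},\qquad f(v)=\frac{ta\,\mu^+(f)+b\,\mu^-(f)}{ta+b}.$$
If $u$ is a leaf, then $f(u)=\mu^+(f)$ and $f(v)=(1-\gamma_e)\mu^+(f)+\gamma_e\mu^-(f)$, where $\gamma_e=1-\theta_u/\sum_ie^{-d(i,v)}$. In both cases, $f(u)$ and $f(v)$ lie between $\mu^+(f)$ and $\mu^-(f)$, and
$$f(u)-f(v)=\gamma_e\big(\mu^+(f)-\mu^-(f)\big)=r_e\,(Lf)(S_e).\tag{3}$$
The last equality follows from (2).

If $y$ sums to zero, telescoping along paths gives $y^Tf=\sum_{e=(u,v)}y(S_e)(f(u)-f(v))$. Take $f=\Gamma x$. ∎

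### A.2 Consequences of a lower bound on traffic

In this subsection, the model may be merged or thinned, and all its traffics are at least $\Delta\ge1$. Note that $\Delta\le\mathrm{poly}$. For sufficiently large constants $C_1$ and then $C_2$, put
$$\rho=\frac{C_1\log n}{\Delta},\qquad\delta=\frac{C_2\log n}{\sqrt\Delta}.$$
Call a pair **long** if $R_{ij}>\rho$, and **short** otherwise. The **parsimony** $\mathrm{par}(W)$ of a set of leaves is the least number of tree edges whose deletion separates $W$ from $W^c$.

**Lemma A.1.** *All $R_{ij}\le n$, and $\sum_{\mathrm{long}}\lambda_{ij}(1+R_{ij})\le n^{-20}/\Delta$. Every nonempty proper set $W$ satisfies*
$$\mathrm{cut}(W)\ge\Delta/2,\qquad \mathrm{cut}(W)\ge\mathrm{par}(W)/(2\rho).$$

*Proof.* Every $r_e\le\gamma_e/\Delta\le1$, so $R_{ij}\le n$. Internal edges have $\gamma_e\le2w_e$. Thus the internal weights on the path from $i$ to $j$ sum to at least $\Delta R_{ij}/2-1$. It follows that $\lambda_{ij}\le n^{2K_0+2}e^{1-\Delta R_{ij}/2}$, which gives the bound on long pairs.

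Let $f=1_W$. For an edge $e$, put $x^\pm=\mu^\pm(W)$ and $\pi_e=x^+(1-x^-)+x^-(1-x^+)$. By (2), $c_e\pi_e$ is the expected number of links that cross both $e$ and the boundary of $W$.

On some edge, $1/2$ lies between $f(u)$ and $f(v)$, and hence between $x^+$ and $x^-$. That edge has $\pi_e\ge1/2$, so $\mathrm{cut}(W)\ge\Delta/2$.

Each level set of the extended $f$, at a level in $(0,1)$, separates $W$ from $W^c$. Integrate over the levels, and use (3) and $|x^+-x^-|\le\pi_e$:
$$\mathrm{par}(W)\le\sum_e|f(u)-f(v)|\le\sum_er_ec_e\pi_e=\sum_{i\in W,\,j\notin W}\lambda_{ij}R_{ij}\le\rho\,\mathrm{cut}(W)+\tfrac12 .$$
Since $\mathrm{par}(W)\ge1$, the last claim follows. ∎

The next lemma is a variant of sparsification by effective resistances (Spielman and Srivastava, 2011). A superscript $F$ restricts an energy to the pairs in $F$.

**Lemma A.2.** *Fix a set of pairs $F$. With probability at least $1-n^{-10}$, for all $f$,*
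$$\Big|\sqrt{\mathcal E_A^F(f)}-\sqrt{\mathcal E^F(f)}\Big|\le\delta\sqrt{\mathcal E(f)}.$$
*In particular, if $\delta\le1$, then $(1-\delta)^2L\preceq L_A\preceq(1+\delta)^2L$ with this probability.*

*Proof.* With probability at least $1-n^{-20}$, no long pair is linked. Since $(f_i-f_j)^2\le R_{ij}\mathcal E(f)$, long pairs contribute at most $n^{-20}\mathcal E(f)/\Delta$ to $\mathcal E^F(f)$. We may therefore assume that all pairs in $F$ are short.

Let $v_{ij}=\Gamma^{1/2}(1_i-1_j)$, so that $\|v_{ij}\|^2\le\rho$. For $|\epsilon|\le1$, put $X_{ij}=\epsilon A_{ij}v_{ij}v_{ij}^T/\rho$. Each entry satisfies $\log\mathbb Ee^{xA_{ij}}\le\lambda_{ij}(e^x-1)$. Hence
$$\log\mathbb Ee^{X_{ij}}\preceq Y_{ij}:=(\epsilon+\epsilon^2)\lambda_{ij}v_{ij}v_{ij}^T/\rho .$$
For a fixed symmetric $Y$ and independent symmetric $X_k$, iterating Corollary 3.3 of Tropp (2012) gives
$$\mathbb E\operatorname{tr}\exp\Big(Y+\sum X_k\Big)\le\operatorname{tr}\exp\Big(Y+\sum\log\mathbb Ee^{X_k}\Big).$$
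For $Y=-\sum_FY_{ij}$, the right side is at most $n$. By Markov's inequality, with probability at least $1-n^{-12}$,
$$\epsilon(\mathcal E^F_A-\mathcal E^F)\le\epsilon^2\mathcal E^F+\zeta\mathcal E,\qquad\zeta=13\rho\log n .$$
Take a union bound over $\epsilon=\pm2^{-j}$, $0\le j\le C\log n$, and optimize for each $f$. This gives $|\mathcal E_A^F-\mathcal E^F|\le3\sqrt{\zeta\mathcal E\mathcal E^F}+2\zeta\mathcal E$, which implies the claim. ∎

## Appendix B. Proof of Theorem 2.1

We may assume that an adjacent edge of traffic $\Delta_e$ meets $e$ at $u$. Let $Q\subset S$ be the leaves of its branch, and put $x=\alpha(Q)$ and $a'=a-x$.

A branch at $u$ of mass $y$ has traffic $y(a+tb-y)$. Of two such branches, the one of smaller mass has smaller traffic. Hence $x\le a/2$. Some branch at $v$ has mass at most $b/2$. Therefore
$$x(a+tb)/2\ \le\ \Delta_e=x(a'+tb)\ \le\ b(ta+b)/2.\tag{4}$$

**Construction.** Let $\kappa=(a'+tb)/(ta'+b)$. Move the branch $Q$ from $u$ to $v$, and change its weights as follows.

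- An internal node of the branch at distance $h$ from $u$ is placed at distance $\max(h-\log\kappa,0)$ from $v$.
- A leaf $i\in Q$ is placed at distance $-\log(\kappa\alpha_i)$ from $v$.

Contract internal edges of weight zero, and suppress $u$ if it has degree two. Call the result $\mathbb T'$.

At $v$, the tree $\mathbb T'$ has at least two branches within $S$ and at least two within $S^c$. So $S$ is not a split of $\mathbb T'$. By (4), $\kappa x=\Delta_e/(ta'+b)\le b$. Every new degree parameter is thus at most $\max(\theta_i,b)$, which is at most $n^{K_0+1}$ under Assumption 1.

**Pairs between $Q$ and $Q^c$.** Their total mean is $\Delta_e$ in both models. Also $\sum\sqrt{\lambda_{ij}\lambda'_{ij}}=x\sqrt{\kappa t}\,(a'+b)=\Delta_e\zeta$, where
$$1-\zeta^2=\frac{a'b(1-t)^2}{(a'+tb)(ta'+b)}\le2s_e .$$
These pairs contribute $2\Delta_e(1-\zeta)\le4I_e$ to $\sum(\sqrt{\lambda_{ij}}-\sqrt{\lambda'_{ij}})^2$.

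**Pairs inside $Q$.** Here $\lambda_{ij}\ge\alpha_i\alpha_j$ and $\lambda'_{ij}=\max(\lambda_{ij},\kappa^2\alpha_i\alpha_j)$. These pairs contribute at most $x^2(\kappa-1)_+^2/2$. We have $\kappa-1\le(1-t)a/(ta+b)$. By (4),
$$x^2\le\frac{2\Delta_e}{a+tb}\cdot\frac{b(ta+b)}{a}.$$
So the contribution is at most $I_e$.

No other mean changes. The Hellinger affinity of the two Poisson laws is therefore at least $e^{-5I_e/2}$. Their total variation distance is at most $(1-e^{-5I_e})^{1/2}\le\sqrt{5I_e}$. ∎

## Appendix C. Proof of Theorem 4.1

### C.1 False splits are rejected

As in Karger's (1999) cut sampling argument, we balance the number of bipartitions against their deviation probabilities. We grade bipartitions by parsimony. Splits are exactly those of parsimony one.

**A witness for each false split.** Fix $S\subset\{1,\dots,n\}$ with $k=\mathrm{par}(S)\ge2$. By Menger's theorem, there are $k$ edge-disjoint paths from $S$ to $S^c$.

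Refine $\mathbb T$ to a binary tree as follows. At a node of degree above three, move two edges to a new node, joined to the old one by an edge of weight zero. If a path passes through the node, move the two edges of that path. The paths remain edge-disjoint, and in the binary tree they are node-disjoint.

Some edge of the refined tree has at least $k/6$ whole paths on each side. If $k\le6$, take an edge between two of the paths. Otherwise, mark one endpoint of each path, and take an edge with at least $k/3$ marks on each side. At most one path uses it.

Let $U$ be one side of this edge, and put
$$W=S\cap U,\quad X=S\setminus U,\quad Y=U\setminus S,\quad Z=(S\cup U)^c .$$
Each of these four sets has parsimony at least $k/6$.

**The population inequality.** Equation (1) holds for $U$ with $t\le1$. Therefore
$$\Lambda(W,X)\Lambda(Y,Z)=\Lambda(W,Z)\Lambda(X,Y)\le\Lambda(W,Y)\Lambda(X,Z).$$
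So the table with rows $W,X$ and columns $Y,Z$ has nonnegative determinant. This gives
$$\Lambda(W,Z)\le\frac{\Lambda(W,S^c)\Lambda(Z,S)}{\mathrm{cut}(S)},\qquad\Lambda(X,Y)\le\frac{\Lambda(X,S^c)\Lambda(Y,S)}{\mathrm{cut}(S)} .$$
For any network $B$,
$$\mathrm{in}_B(1_W)=B(W,X),\qquad\mathrm{out}_B(1_W)=\frac{B(W,S^c)B(X,S^c)}{B(S,S^c)},\tag{5}$$
with $0/0=0$. The same holds for $1_Y$ on $S^c$. Let $V_B(W)=(\sqrt{\mathrm{out}_B(1_W)},\sqrt{\mathrm{in}_B(1_W)})$, and define $V_B(Y)$ likewise.

The displays above show that the slopes of $V_\Lambda(W)$ and $V_\Lambda(Y)$ have product at most one. Their angles with the first axis therefore sum to at most $\pi/2$.

**The union bound.** A sum $N$ of independent Poisson or Bernoulli variables satisfies the Chernoff bound $\mathbb P(|\sqrt N-\sqrt{\mathbb EN}|\ge x)\le2e^{-x^2}$. A smallest separating set of edges determines $S$ up to complement. So at most $2(2n)^k$ sets have parsimony $k$.

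Hence, with probability at least $1-n^{-3}$, two statements hold. For every $S$, the square roots of the six link counts among $W,X,Y,Z$ have errors at most $\sqrt{10k\log n}$. The square root of every observed traffic has error at most $\sqrt{10\log n}$.

By (5), the coordinates of $V_B$ are 1-Lipschitz in the square root of each count. Thus $\|V_A-V_\Lambda\|\le C\sqrt{k\log n}$ for both $W$ and $Y$.

**Conclusion.** Suppose that $S$ is accepted in some $A_H$. Acceptance forces $\widehat\Delta^{1/2}\ge(2K/\pi)\log n$. Also $\widehat\Delta^{1/2}\le\Delta_H^{1/2}+\sqrt{10\log n}$. Hence $\Delta_H\ge\widehat\Delta/4\ge1$.

Each merged node $Q$ is one side of a split and lies within $S$ or within $S^c$. It cannot contain $U$ or $U^c$, since both meet $S$ and $S^c$. By compatibility of splits, $Q\subset U$ or $Q\subset U^c$. So $W,X,Y,Z$ are unions of merged nodes. Their parsimony in $\mathbb T_H$ is still at least $k/6$.

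Apply Lemma A.1 with $\Delta=\Delta_H$. Together with (5), it gives
$$\|V_\Lambda(W)\|^2\ge\tfrac12\min\{\mathrm{cut}(W),\mathrm{cut}(X)\}\ge k/(24\rho),$$
and the same bound for $Y$. Each vector therefore has relative error at most $C\log n/\widehat\Delta^{1/2}$. This is below $1/2$ for large $K$. It follows that
$$\vartheta_{A_H}(S)+\vartheta_{A_H}(S^c)\le\pi/2+C\log n/\widehat\Delta^{1/2}.$$
This contradicts acceptance when $K>C$, and proves (a).

### C.2 Strong splits are accepted

Given $H$, consider the internal nodes whose incident edges all have traffic at least $\Delta_H$. Let $H^*$ be the component of this set that contains $H$. Then $\Delta_{H^*}=\Delta_H$, and there are at most $2n^2$ possible sets $H^*$.

Apply Lemma A.2 to each $A_{H^*}$. Take for $F$ the set of all pairs and, for each split, the pairs within either side and the pairs across. All these bounds hold with probability at least $1-n^{-3}$. They pass to $A_H$, because a function on its nodes lifts to $A_{H^*}$ with the same energies.

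Suppose that $\Delta_Hs_e\ge C\log^2n$, so that $\delta\le1/10$. Take a nonconstant $f$ on $S=S_e$, and extend it by the value $\mu^+(f)$ on $S^c$. By (1),
$$\mathrm{in}_\Lambda(f)\ge a^2\operatorname{Var}_{\mu^+}f,\qquad\mathrm{out}_\Lambda(f)=\mathcal E^{\rm across}(f)=tab\operatorname{Var}_{\mu^+}f .$$
These two quantities sum to $\mathcal E(f)$. Also $\mathrm{out}_{A_H}(f)\le\mathcal E_{A_H}^{\rm across}(f)$. Lemma A.2 now gives $\vartheta_{A_H}(S)\ge\phi_1-2\delta$, where $\tan^2\phi_1=a/(tb)$. Likewise $\vartheta_{A_H}(S^c)\ge\phi_2-2\delta$, where $\tan^2\phi_2=b/(ta)$. Finally,
$$\sin(\phi_1+\phi_2-\pi/2)=\sin\phi_1\sin\phi_2-\cos\phi_1\cos\phi_2=\sqrt{\beta_e}\,(1-t)=\sqrt{s_e}.$$
The observed excess over $\pi/2$ is thus at least $\sqrt{s_e}-4\delta$. Lemmas A.1 and A.2 give $\widehat\Delta\ge\Delta_H/3$. So $S$ is accepted when $C$ is large. ∎

## Appendix D. The algorithm `propose` and the proof of Theorem 4.2

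Fix an edge $e$ that satisfies the condition of the theorem. Write $S=S_e$ and $r=r_e$. Round $\delta$ up to a power of two, and let $m$ be the power of two in $[1/c_e,2/c_e)$. The condition gives
$$\eta:=\delta\log^3n\le\gamma_e/C_3,\qquad\text{so}\qquad\eta m\le2r/C_3,\tag{6}$$
where $C_3$ is as large as we wish. The quantities $1/\delta$, $1/m$, $1/r$, $\|L\|$ and $\|\Gamma\|$ are at most poly. We work on the event that $A'$ and $A''$ satisfy the Laplacian bounds in Lemma A.2.

Call a probability vector $\nu$ **$M$-spread** if $\operatorname{Var}_\nu f\le M\mathcal E(f)$ for all $f$. For $x$ summing to zero, $x^T\Gamma x=\sup_f(2x^Tf-\mathcal E(f))$. So an $M$-spread $\nu$ satisfies
$$x^T\Gamma x\le M\nu(g^2)\qquad\text{for } x_i=\nu_i(g_i-\nu(g)).\tag{7}$$
Let $\mu=(\mu^++\mu^-)/2$. Keeping only the pairs in (2) gives $\mathcal E(f)\ge2c_e\operatorname{Var}_\mu f$. Thus $\mu$ is $m$-spread.

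For a symmetric matrix $D$, put
$$D[ij;kl]=\tfrac12(D_{il}+D_{jk}-D_{ik}-D_{jl}).$$
In a tree metric, this is the signed length shared by the paths from $j$ to $i$ and from $l$ to $k$.

### D.1 A relaxation of tree metrics

We use the sum-of-squares method (see Barak and Steurer, 2014), with the centroid distance labels of Peleg (2000).

Round the resistor lengths up to multiples of a sufficiently small $\epsilon_0=1/\mathrm{poly}$. The resulting tree metric $R^*$ satisfies
$$x^T\Gamma x\le-\tfrac12x^TR^*x\le(1+\delta)\,x^T\Gamma x\qquad\text{when }\textstyle\sum_i x_i=0.\tag{8}$$

There are two types of variables, each with polynomially many values. For each node $i$ and level $1\le h\le\ell=\lceil\log_24n\rceil$, the variable $\mathsf x_{ih}$ is a triple (center, branch, length). For each unordered pair, $\mathsf y_{ij}$ consists of a level and a length $D_{ij}$. Lengths are multiples of $\epsilon_0$ in $[0,2n]$, and $D_{ii}=0$.

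Level $h$ **separates** $i$ and $j$ if $\mathsf x_{ih}$ and $\mathsf x_{jh}$ have the same center and different branches. There are two rules.

- **(R1)** Level $h$ separates $i$ and $j$ exactly when $\mathsf y_{ij}$ names $h$. In that case, $D_{ij}$ is the sum of the lengths in $\mathsf x_{ih}$ and $\mathsf x_{jh}$.
- **(R2)** $D_{ij}+D_{kl}\le\max(D_{ik}+D_{jl},D_{il}+D_{jk})$ for all $i,j,k,l$, not necessarily distinct.

Rule (R2) characterizes tree metrics, with zero distances allowed (Buneman, 1971).

There is a **true assignment** that obeys the rules and has $D=R^*$. To construct it, delete a centroid of the tree and recurse on the components. At each level, a leaf records the centroid of its current piece, its branch there, and its distance to that centroid. A centroid forms its own branch, and a deleted leaf records itself as center. Two leaves are separated exactly when a node on their path is first deleted.

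A function has *degree at most $k$* if it is a sum of functions of at most $k$ variables. We seek a linear functional $\widetilde{\mathbb E}$ on functions of degree at most $200$ such that:

1. $\widetilde{\mathbb E}1=1$, and $\widetilde{\mathbb E}g^2\ge0$ for $g$ of degree at most $100$.
2. $\widetilde{\mathbb E}g=0$ if $g$ depends on at most $200$ variables and vanishes whenever they obey the rules among them.
3. For every vector $p$ with entries of degree at most $50$ and $\sum_ip_i=0$,
$$\big|\widetilde{\mathbb E}\,p^T(-\tfrac12D-L_{A'}^+)p\big|\le4\delta\,\widetilde{\mathbb E}\,p^TL_{A'}^+p .$$

This is a semidefinite program of polynomial size. Evaluation at the true assignment is feasible, by (8) and Lemma A.2.

On any $100$ variables, a feasible $\widetilde{\mathbb E}$ is the expectation under an ordinary distribution $\widetilde{\mathbb P}$ that obeys the rules. In particular, we may treat $D$ as a random tree metric on any seven nodes.

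Put $Z=D-R^*$. Property 3, (8), Lemma A.2 and polarization give, for vectors $p,q$ as above,
$$|\widetilde{\mathbb E}\,p^TZq|\le C\delta\,\widetilde{\mathbb E}\,(p^T\Gamma p+q^T\Gamma q).\tag{9}$$
The next lemma turns this spectral bound into an entrywise one.

**Lemma D.1.** *If $\nu$ is $M$-spread and $i,j,k,l$ are independent draws from $\nu$, then*
$$\mathbb E\,\widetilde{\mathbb E}\,|Z[ij;kl]|\le C\eta M.$$

*Proof.* Let $\bar Z_{ik}=(1_i-\nu)^TZ(1_k-\nu)$ and $\varsigma=\operatorname{sign}Z[ij;kl]$. We have $Z[ij;kl]=\bar Z[ij;kl]$. This changes sign when $i,j$ are exchanged, or when $k,l$ are. Hence
$$\mathbb E|Z[ij;kl]|=-2\,\mathbb E[\bar Z_{ik}\,\varsigma].$$

Fix $j$ and $l$. We claim that, inside $\widetilde{\mathbb E}[\bar Z_{ik}\varsigma]$, we may replace $\varsigma$ by a sum $\sum_\xi\varphi_\xi(i)\chi_\xi(k)$. Here every factor has degree at most four, and for all $i$ and $k$,
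$$\widetilde{\mathbb E}\sum_\xi\varphi_\xi(i)^2\le C\log^3n,\qquad\widetilde{\mathbb E}\sum_\xi\chi_\xi(k)^2\le C\log^3n.$$

Suppose first that $i\ne k$, and split $\varsigma$ according to the level $h$ named by $\mathsf y_{ik}$. If $h^*$ separates $i,k$ in the true assignment, then (R1) makes $Z_{ik}$ a term for $i$ plus a term for $k$. So $2Z[ij;kl]=F_i^{hh^*}-G_k^{hh^*}$, where each of $F,G$ depends on at most three variables. By property 2, we may replace $\varsigma$ by
$$\sum_{h,h^*}1\{h\text{ separates }i,k\}\;1\{h^*\text{ truly separates }i,k\}\;\operatorname{sign}(F_i^{hh^*}-G_k^{hh^*}).$$

Each of the three factors is a signed sum of products of an indicator for $i$ and an indicator for $k$.

- A separation indicator equals "same center" minus "same center and branch". Summing over the possible labels, each node activates two terms.
- After a common shift and scaling, $F$ and $G$ are integers with $O(\log n)$ binary digits. Then $1\{F>G\}$ is the sum over strings $\pi$ of $1\{F\text{ begins with }\pi1\}\,1\{G\text{ begins with }\pi0\}$. The same applies to $1\{F<G\}$. Each node activates $O(\log n)$ terms.

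Multiplying and summing over $h,h^*$ gives the bound $O(\ell^2\log n)$. This expression vanishes for $i=k$. To cover that case, add one term for each node $o$, with $\varphi(i)=1\{i=o\}\operatorname{sign}Z[ij;il]$ and $\chi(k)=1\{k=o\}$. This proves the claim.

For each $\xi$, the average of $\bar Z_{ik}\varphi_\xi(i)\chi_\xi(k)$ over $i,k$ equals $p^TZq$. Here $p_i=\nu_i(\varphi_\xi(i)-\nu(\varphi_\xi))$, and $q$ is defined likewise from $\chi_\xi$. Apply (9) and then (7), and sum over $\xi$. Inequality (7) is valid under $\widetilde{\mathbb E}$ because the difference of its sides is a sum of squares of linear forms in $g$. ∎

### D.2 The algorithm

In the rest of this appendix, $a,b,z$ denote nodes, called anchors. Let $o$ be their median in the tree metric $D$. The distance $D_{io}$ is determined by the distances among $i,a,b,z$.

**Algorithm 3: `propose`.** Try every triple of anchors. Try all powers of two $\delta\in[1/\mathrm{poly},1/10]$ and $m\in[1/\mathrm{poly},2]$. Try all $\tau\in[-2n,2n]$ on a grid of mesh $1/\mathrm{poly}$. Skip any choice that makes a program infeasible.

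1. Find a feasible $\widetilde{\mathbb E}$. Set
$$N_{ij}=\tfrac12\widetilde{\mathbb E}(D_{io}+D_{jo}-D_{ij}),\qquad g_i=\widetilde{\mathbb P}(D[iz;ab]>\tau).$$
2. Let $\nu_0$ minimize $\nu^TN\nu$ over probability vectors. For a large constant $K_1$, let $\mathcal W$ be the convex set of probability vectors $\nu$ with
$$\nu\big((f-\nu_0(f))^2\big)\le K_1m\,\mathcal E_{A'}(f)\quad\text{for all }f.$$
Let $\nu^+$ maximize $\nu(g)$ over $\mathcal W$, and let $\nu^-$ minimize it.
3. Fix a sufficiently small $\epsilon_1=1/\mathrm{poly}$. For each $\tilde\omega$ in an $\epsilon_1$-net, in the $\ell_1$ norm, of the segment $[\nu^-,\nu^+]$, solve
$$\max\ \sum_{i,j}\tilde\omega_i\tilde\omega_j(L_{A''}^+)_{ij}\langle v_i,v_j\rangle\quad\text{subject to}\quad\|v_i\|=1,\ \ \Big\|\sum_i\tilde\omega_iv_i\Big\|\le\epsilon_1 .$$
For each node $k$, output all upper level sets of $L_{A''}^+x$, where $x_i=\tilde\omega_i\langle v_i,v_k\rangle$.

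There are polynomially many convex programs, each of polynomial size and with bounded variables. The inequalities in the analysis have polynomially bounded coefficients. Numerical accuracy $1/\mathrm{poly}$ is therefore enough, and we suppress it.

### D.3 Step 2 finds mass on both sides

**Lemma D.2.** *For some anchors and some $\tau$, we have $\nu^+(S)\ge3/4$ and $\nu^-(S)\le1/4$. Every member of $\mathcal W$ is $2K_1m$-spread.*

*Proof.* The last statement follows from $\mathcal E_{A'}\le2\mathcal E$.

**Choosing anchors.** Let $G^*_{ij}$ be the length, in $R^*$, shared by the paths from the midpoint of $e$ to $i$ and to $j$. It is nonnegative and vanishes across the split. By (2), $\mu^+-\mu^-=L1_S/c_e$. So (8) gives
$$4\mu^TG^*\mu=(\mu^+-\mu^-)^TG^*(\mu^+-\mu^-)\le2/c_e .$$
Also $R^*[ij;kl]=G^*_{ik}-G^*_{il}-G^*_{jk}+G^*_{jl}$. Thus $\mathbb E|R^*[ij;kl]|\le2m$ for independent draws from $\mu$.

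Draw $(a,b,z)$ and $(a',b',z')$ independently from $\mu^+\times\mu^-\times\mu$. Draw $i,j$ independently from $\mu$. Since $\mu^\pm\le2\mu$, Lemma D.1 applies, up to a constant, to any four of these draws. By Markov's inequality, we can fix $a\in S$, $b\notin S$ and $z$ so that
$$\mathbb E\,\widetilde{\mathbb E}\big(|Z[z'b;a'b']|+|Z[a'b';ab]|+|Z[zb';ab]|\big)\le C\eta m,\tag{10}$$
$$\mathbb E\,\widetilde{\mathbb E}\big(|D[ia;jb]|+|D[ib;jz]|+|D[iz;ja]|\big)\le Cm.\tag{11}$$

**The set $\mathcal W$ contains $\mu^\pm$.** The quantity averaged in $N_{ij}$ is the distance from $o$ to the path between $i$ and $j$. If it is positive, then $i$ and $j$ lie in one branch at $o$, and two anchors lie outside that branch. It then equals one of the three brackets in (11). So $N$ is entrywise nonnegative, and $\mu^TN\mu\le Cm$.

For $x$ summing to zero, $x^TNx=-\frac12\widetilde{\mathbb E}\,x^TDx\ge\frac12x^T\Gamma x$. In particular, the program for $\nu_0$ is convex, and
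$$\tfrac12(\nu_0-\mu)^T\Gamma(\nu_0-\mu)\le\nu_0^TN\nu_0+\mu^TN\mu\le Cm.$$
Hence $(\nu_0(f)-\mu(f))^2\le Cm\,\mathcal E(f)$. Since $\mu$ is $m$-spread and $\mu^\pm\le2\mu$, both $\mu^\pm$ belong to $\mathcal W$ for large $K_1$. The constant $K_1$ does not depend on $C_3$.

**The vector $g$ is accurate on all of $\mathcal W$.** The set $\mathcal W$ depends on the fixed anchors, so we compare them with the primed ones. Put
$$X(i)=D[ib';ab],\qquad X'(i)=D[iz';a'b']+D[z'b;a'b'],\qquad\ell_0=D[a'b';ab].$$
If $\ell_0>0$, the paths from $b$ to $a$ and from $b'$ to $a'$ share a segment of length $\ell_0$. Truncated to $[0,\ell_0]$, both $X(i)$ and $X'(i)$ equal the position of the projection of $i$ onto this segment.

In $R^*$, the shared segment contains $e$. Let $x_0$ be the position of the midpoint of $e$. The number $\tau^*=x_0-R^*[zb';ab]$ does not depend on the primed anchors. Choose a grid point $\tau$ within $r/10$ of it.

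Suppose that $Z[iz';a'b']$ and the three errors in (10) all have absolute value at most $r/10$. Then $x_0\pm0.3r$ both lie in $(0,\ell_0)$. If $i\in S$, then $X'(i)\ge x_0+0.3r$, and hence $X(i)\ge x_0+0.3r$. It follows that
$$D[iz;ab]=X(i)-X(z)\ge\tau^*+0.2r>\tau .$$
In the same way, $D[iz;ab]<\tau$ if $i\notin S$.

By Markov's inequality under $\widetilde{\mathbb P}$, the error $|g_i-1_S(i)|$ is at most $10/r$ times the sum of the four expected absolute errors. Take any $\nu\in\mathcal W$, and average over $i\sim\nu$ and the primed anchors. Three terms are bounded by (10). The fourth is bounded by Lemma D.1, applied to $(\nu+\mu)/2\in\mathcal W$. By (6),
$$|\nu(g)-\nu(S)|\le C\eta m/r\le1/8\qquad\text{for all }\nu\in\mathcal W.$$
Comparing $\nu^\pm$ with $\mu^\pm$ completes the proof. ∎

Some $\omega$ on the segment $[\nu^-,\nu^+]$ therefore has $\omega(S)=1/2$. It is $M$-spread for $M=2K_1m$, and it depends only on $A'$. Condition on $A'$. Write $\Omega=\operatorname{diag}(\omega)$, $\sigma=1_S-1_{S^c}$ and $\widehat\Gamma=L_{A''}^+$.

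### D.4 Voltages are accurate at every node

Write $\operatorname{osc}f=\max f-\min f$. The bound (13) below is related to the localization of electrical flows in Schild et al. (2018).

**Lemma D.3.** *With probability at least $1-n^{-8}$, $\operatorname{osc}\big((\widehat\Gamma-\Gamma)\Omega\sigma\big)\le C\eta M$.*

*Proof.* Let $\omega'=\omega/M$ and $\Omega'=\Omega/M$. For a connected network $B$, put $P_B=(L_B+\Omega')^{-1}\Omega'$. This is a stochastic matrix. We first show that, for fixed $f$ with $\|f\|_\infty\le1$, with failure probability at most $n^{-9}$,
$$\|(P_{A''}-P_\Lambda)f\|_\infty\le C\delta\log n .\tag{12}$$

**Interpolation.** Let the links on short pairs arrive as Poisson processes $A_s$, $0\le s\le1$. Then $A_1=A''$, except with probability $n^{-20}$. Put $B_s=(1-s)\Lambda+A_s$, and stop if $L_{B_s}\succeq L/2$ fails.

Lemma A.2 gives $L_{A_s}\succeq(s-\frac14)L$ at the times $s=\frac14,\frac12,\frac34,1$. Since $L_{A_s}$ increases with $s$, the process is stopped with probability at most $5n^{-10}$.

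Fix a node $k$. At time $s$, put $T=L_{B_s}+\Omega'$, $\phi=T^{-1}\Omega'f$ and $\psi=T^{-1}1_k$. Then $\|\phi\|_\infty\le1$, $\psi>0$ and $\omega'(\psi)=1$.

For a pair $ij$, write $\nabla\psi=\psi_i-\psi_j$ and $\varrho_{ij}=(1_i-1_j)^TT^{-1}(1_i-1_j)$. The matrix $T$ describes a network with conductances $\omega'$ to ground. By symmetry, $\nabla\psi$ is the voltage between $k$ and the ground when a unit current flows from $i$ to $j$. The maximum principle gives $|\nabla\psi|\le\varrho_{ij}\le2R_{ij}$.

**An energy estimate.** Let $\bar\psi=(\psi_i+\psi_j)/2$. We have $L_{B_s}\phi=\Omega'(f-\phi)$ and $L_{B_s}\psi=1_k-\Omega'\psi$. With sums over pairs,
$$\sum B_s\,\bar\psi\,(\nabla\phi)^2=\langle\psi\phi,L_{B_s}\phi\rangle-\tfrac12\langle\phi^2,L_{B_s}\psi\rangle=\omega'\big(\psi(\phi f-\tfrac12\phi^2)\big)-\tfrac12\phi_k^2\le\tfrac12 .$$
The logarithmic mean is at most the arithmetic mean. Together with Jensen's inequality, this gives
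$$\sum B_s\frac{(\nabla\psi)^2}{\bar\psi}\le\langle\log\psi,L_{B_s}\psi\rangle=\log\psi_k-\omega'(\psi\log\psi)\le\log\frac{\psi_k}{M}\le C\log n.$$
The last step uses $\min\psi\le M$ and $\operatorname{osc}\psi\le2n$. By Cauchy–Schwarz and $B_s\ge(1-s)\Lambda$,
$$\Sigma_s:=\sum\lambda_{ij}|\nabla\psi||\nabla\phi|\le\min\Big\{\mathrm{poly},\ \frac{C\sqrt{\log n}}{1-s}\Big\}.\tag{13}$$
Hence $\int\Sigma_s\,ds\le C\log^{3/2}n$ up to the stopping time.

**The martingale.** Between arrivals, $\phi_k$ has derivative $\sum\lambda_{ij}\nabla\psi\nabla\phi$. By the Sherman–Morrison formula, an arrival at $ij$ changes it by $-\nabla\psi\nabla\phi/(1+\varrho_{ij})$.

The compensated drift therefore has absolute rate at most $2\rho\Sigma_s+4n^{-20}/\Delta$. Jumps are at most $4\rho$. The predictable quadratic variation grows at rate at most $4\rho\Sigma_s$.

A martingale started at zero, with jumps at most $c$ and predictable variation at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2cx+2v))$ (van de Geer, 1995). Take $x=C\delta\log n$, recall that $\rho\log n\le C\delta^2$, and take a union bound over $k$. This proves (12).

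**Removing the ground.** Let $B$ be $\Lambda$ or $A''$. If $\omega(f)=0$ and $\phi=P_Bf$, then
$$\mathcal E_B(\phi)=\omega'(f\phi-\phi^2)\le\tfrac14\omega'(f^2)\le\tfrac12\mathcal E_B(f).$$
Constants do not affect energy, so $P_B$ halves the energy of every vector. Energy and squared oscillation agree within a factor of poly. Hence some power $P_B^{j}$, with $j\le C\log n$, halves oscillations. Also, $P_B$ never increases them. Iterating shows that
$$y=P_By+\xi\quad\Longrightarrow\quad\operatorname{osc}y\le C\log n\,\operatorname{osc}\xi.\tag{14}$$

Let $h=\Gamma\Omega\sigma$ and $\hat h=\widehat\Gamma\Omega\sigma$. Then $h=P_\Lambda(h+M\sigma)$. Since $h$ sums to zero, (14) gives $\|h\|_\infty\le CM\log n$. Moreover,
$$\hat h-h=P_{A''}(\hat h-h)+(P_{A''}-P_\Lambda)(h+M\sigma).$$
Apply (12) to a multiple of the fixed vector $h+M\sigma$, and then apply (14). The result is $\operatorname{osc}(\hat h-h)\le C\delta M\log^3n$. ∎

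### D.5 Step 3 returns the exact split

We use a dual certificate of the type in Feige and Kilian (2001). Let $G_{ij}$ be the length, in $R$, shared by the paths from the midpoint of $e$ to $i$ and to $j$. Then $G_{ij}\ge r/2$ within each side, and $G_{ij}=0$ across. By Theorem 3.1, $G$ and $\Gamma$ define the same bilinear form on vectors that sum to zero.

We have $\sigma_i(G\Omega\sigma)_i=(G\omega)_i\ge r/4$ at every node, including nodes of zero weight. By Lemma D.3 and (6), we can add a constant to $\widehat\Gamma\Omega\sigma$ to obtain a vector $y$ with $\|y-G\Omega\sigma\|_\infty\le r/16$. In particular,
$$\sigma_iy_i\ge3r/16\quad\text{for all }i.\tag{15}$$

On the space $\{f:\omega(f)=0\}$, consider the quadratic form
$$Q(f)=\sum_i\omega_i\sigma_iy_if_i^2-(\Omega f)^T\widehat\Gamma(\Omega f).$$
The vector $\sigma$ lies in its kernel. Replacing $y$ by $G\Omega\sigma$ and $\widehat\Gamma$ by $G$ changes $Q(f)$ by at most $r\,\omega(f^2)/8$, by (6), (7) and Lemma A.2. If also $\omega(\sigma f)=0$, then $f$ has mean zero on each side. Therefore
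$$Q(f)\ge\sum_{i<j}\omega_i\omega_jG_{ij}(f_i-f_j)^2-\frac r8\,\omega(f^2)\ge\frac r8\,\omega(f^2).$$

First consider the program with $\tilde\omega=\omega$ and $\epsilon_1=0$. Apply the last bound to each coordinate of $v_i-\sigma_i\bar v$, where $\bar v=\sum_i\omega_i\sigma_iv_i$. The objective falls short of its value at the feasible point $v_i=\sigma_i$ by at least
$$\frac r8\sum_i\omega_i\|v_i-\sigma_i\bar v\|^2 .$$

Now take the net point with $\|\tilde\omega-\omega\|_1\le\epsilon_1$. The point $v_i=\sigma_i$ remains feasible. Replacing $\tilde\omega$ by $\omega$ and centering the $v_i$ changes each expression above by at most $\epsilon_1\,\mathrm{poly}$. So an optimizer satisfies $\sum_i\omega_i\|v_i-\sigma_i\bar v\|^2\le\epsilon_1\,\mathrm{poly}$.

Choose $k$ with $\omega_k\ge1/n$. The vector $x$ in step 3 then satisfies $\|x-\sigma_k\Omega\sigma\|_1\le\sqrt{\epsilon_1}\,\mathrm{poly}$. For small $\epsilon_1$, the vector $\widehat\Gamma x$ is within $r/16$ of $\sigma_ky$, up to an additive constant. By (15), one of its upper level sets is $S$ or $S^c$.

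A union bound over the fewer than $n$ internal edges proves Theorem 4.2. ∎

## Appendix E. Proof of Theorems 4.3 and 4.4

For Theorem 4.3, put $q_e=s_e$ and $\tau_n=C\log^2n$. For Theorem 4.4, put $q_e=\beta_es_e$ and $\tau_n=C\log^9n$.

Work on the event of Theorem 4.1 for the network used by `certify`. By induction, $\widehat{\mathbb T}$ is always obtained from $\mathbb T$ by contracting internal edges. Indeed, each internal node of such a tree corresponds to a connected set $H$. Step 1 then produces the merged network of $H$, and step 3 inserts only true splits. This proves (a).

We next show that every round has the following property:
$$\text{each missing edge }e\text{ inside }H\text{ with }\Delta_Hq_e\ge\tau_n\text{ is inserted.}\tag{16}$$
In the exhaustive version, this is Theorem 4.1(b).

In the polynomial version, the two unused networks are independent of the current tree. Their traffics are at least $\Delta_H/(4J)$, and $\gamma_e^2\ge\beta_es_e$. So Theorem 4.2 puts the split among the candidates, and Theorem 4.1(b) accepts it. The total failure probability is at most $n^{-2}+Jn\cdot n^{-5}\le1/n$.

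In the first round, $\Delta_H=\Delta_{\min}$. Hence (16) proves (b).

For (c), assume that $\Delta_eq_e\ge128\tau_n$ for all internal edges. Put $\Delta_e^-=\min(\Delta_e,c_e)$. We claim that $\Delta^-_eq_e\ge2\tau_n$.

Only the case $c_e<\Delta_e$ needs an argument. As in (4), $\Delta_e\le a(a+tb)/2$ and $\Delta_e\le b(ta+b)/2$. Since $c_e=tab$, it follows that $tb<a$ and $ta<b$. Thus $\beta_e\ge1/4$ and $\Delta_e\le a^2\le c_e/t^2$.

- If $t\ge1/2$, then $c_e\ge\Delta_e/4$, and the claim follows.
- If $t<1/2$, then $q_e\ge1/64$. The tree has another internal edge, and hence one, $e'$, adjacent to $e$. Then $c_e\ge\Delta_{e'}\ge128\tau_n$, and the claim follows.

At the start of a round, let $\Delta^*$ be the smallest $\Delta_e^-$ among the missing edges. Every set $H$ that contains a missing edge has $\Delta_H=\min_{e\subset H}\Delta_e^-\ge\Delta^*$. By (16) and the claim, the round inserts every missing edge with $\Delta_e^-\le2\Delta^*$.

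Thus $\Delta^*$ at least doubles in each round. It lies between $1$ and poly, so no edge is missing after $J$ rounds. ∎
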